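# Sequential Two-Sample Testing from Approximate Nearest Neighbors: Universality and a Jump in Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nearest-neighbor two-sample test reads the data through a search structure, which names earlier samples close to the current one. We ask how much evidence against the null survives when the search is approximate and the test sees only these names and the labels.

In any separable metric space, we show that one neighbor per sample, chosen adversarially within a constant factor of the nearest distance, yields a sequential test whose evidence grows at the optimal rate.

We then study the worst-case sample complexity when a label-blind search returns a fixed number of neighbors, with a constant approximation factor and an additive error $\rho$. We consider balanced sampling on $[0,1]^d$, a pooled density bounded above and below, and a Lipschitz difference of small size $\delta$ at a fixed small length scale. If $\rho$ is below a small multiple of $\delta^{2/(d+1)}$, the complexity has order $\delta^{-2}$, as if the positions were observed. If $\rho$ is above a large multiple of that value, yet small relative to the length scale, it has order $\rho\delta^{-4}$. A constant-factor change in the accuracy of the search therefore multiplies the number of samples by order $\delta^{-2d/(d+1)}$.

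## 1 Introduction

Two populations are sampled, and one wishes to know whether they follow the same law. Lhéritier and Cazals [1] reduce this question to prediction. The samples are interleaved at random, and the test tries to predict the population label $L$ of each sample from its position $Z$. Any predictor gives a test allowing optional stopping, and a pointwise universal predictor accumulates evidence at the rate $I(Z;L)$. Their construction uses a growing number of exact nearest neighbors, and they ask whether consistency survives approximate search.

Related work can be sorted according to what a procedure reads. A first group reads the labels of each sample's neighbors. It contains the classical edge-count tests [2, 3] and a recent martingale version [4]. With a fixed number of neighbors, the classical tests are powerless against alternatives of size $n^{-1/2}$ [5], and their detection threshold is $n^{-1/4}$ in dimension at most 8 [6]. Moreover, voting among neighbors is inconsistent in some separable metric spaces [7].

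A second group has its own access to the positions. The optimal rate of evidence is attained with $k$-d trees in $\mathbb R^d$ [8], and with partitions or kernels in standard Borel spaces [9]. Binning gives minimax sample complexity against smooth alternatives [10, 11]. Learning is possible in all separable metric spaces when the learner selects its own prototypes or neighbor structure [12, 13, 14].

We study a question lying between these groups. When the data are processed sequentially, the successive answers of the search structure form a tree on the samples. *What can the best test learn from this tree, if it has no control over the errors of the search?*

### Contributions

Our contributions are the following.

First, one approximate neighbor per sample is enough for pointwise universality in every separable metric space (Theorem 1). The search may be adversarial and may use past labels. Thus the optimal rate of [8, 9] needs no access to positions or distances, and the question of [1] has a positive answer once the predictor is changed.

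Second, we find the worst-case sample complexity for label-blind searches on $[0,1]^d$ with additive error $\rho$ (Theorem 2). Sampling is balanced, the pooled density is bounded above and below, and the number of neighbors and the approximation factor are fixed. For a Lipschitz difference of size $\delta$ and small length scale $h$, with $\delta^2\le h^{d/2}$, put $\rho_*=(\delta^2h^{1+d/2})^{1/(d+1)}$. For suitable constants $c$ and $C$, we obtain:

| Additive error | Order of the sample complexity |
|---|---|
| $\rho\le c\rho_*$ | $h^{-d/2}\delta^{-2}$ |
| $C\rho_*\le\rho\le ch$ | $\rho\,h^{-1}\delta^{-4}$ |
| $\rho\ge Ch$ | $\infty$ |

The first line is the classical complexity with observed positions [10, 11]. In particular, the tree detects Lipschitz alternatives of size a large multiple of $n^{-1/2}$, unlike the edge counts of [5]. The first two lines do not meet: at $\rho_*$ their ratio is $(h/\rho_*)^d$, which is unbounded as $\delta\to0$. This jump is our main finding.

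Several tools are borrowed. Our first predictor is a tree version of fixed share [15], analyzed through cut sizes as in graph prediction [16]. The second uses normal mixtures [17]. Ancestral lines of exact nearest neighbors appear in the work of Aldous [18]. The lower bounds use Ingster's random signs [10] and the last-passage representation of queues in series [19].

## 2 Two-Sample Test based on a Neighbor Oracle

### 2.1 Problem statement

We use the random labels framework of [1]. Let $P_X,P_Y$ be Borel probability measures on a separable metric space, and fix $\theta_0\in(0,1)$. The pairs $(Z_i,L_i)$ are i.i.d. With probability $\theta_0$ we have $L_i=0$ and $Z_i\sim P_X$; otherwise $L_i=1$ and $Z_i\sim P_Y$.

Write $\mu$ for the law of $Z$ and $\theta(z)=\mathbb P(L=0\mid Z=z)$. Let $P_t$ be the law on $\{0,1\}$ with mass $t$ at $0$, extended to sequences by independence. Logarithms are natural.

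**Definition. 1.** Fix $q\ge1$. An *oracle* answers sample $i$ with a list of $\min(q,i-1)$ distinct indices smaller than $i$. The answer may depend on all positions $Z^\infty$, on the past labels $L^{i-1}$, and on private coins independent of the data.

The oracle is *label-blind* if it does not use the labels. For $\gamma\ge1$ and $\rho\ge0$, it is *$(\gamma,\rho)$-accurate* if the $a$-th sample in the list is always within distance
$$\gamma D_{i,a}+\rho$$
of $Z_i$, where $D_{i,a}$ is the distance from $Z_i$ to its $a$-th nearest predecessor.

The first index in the list is the *parent* $p(i)$. The edges $\{i,p(i)\}$ form a tree rooted at $1$. Our tests use only this tree, while our lower bounds allow the use of the whole lists.

**Problem. 1.** Given the labels and the answers of an oracle, but no positions or distances, decide between $H_0:P_X=P_Y$ and $H_1:P_X\ne P_Y$.

### 2.2 Validity under optional stopping

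A *tree predictor* assigns probabilities $Q(l_i\mid l^{i-1},p^i)$ to the next label, where $p^i=(p(2),\dots,p(i))$. Write $Q(l^n\mid p^n)$ for their product, and set
$$W_n=\frac{Q(L^n\mid p^n)}{P_{\theta_0}(L^n)}.$$
The test rejects as soon as $W_n\ge1/\alpha$. The validity argument of [1] applies.

**Lemma. 1.** For every oracle and every tree predictor, $\mathbb P_{H_0}(\exists n:W_n\ge1/\alpha)\le\alpha$.

*Proof.* Let $\mathcal F_n$ be generated by $Z^\infty$, the coins and $L^n$. The parent $p(n+1)$ is $\mathcal F_n$-measurable. Under $H_0$, the label $L_{n+1}$ is independent of $\mathcal F_n$ and has law $P_{\theta_0}$. Hence $W_n$ is a nonnegative martingale of mean one, and Ville's inequality applies. ∎

## 3 Pointwise Universal Distributions via Switching on the Tree

For $M\ge2$, give each sample a hidden state in
$$\Theta_M=\Big\{\tfrac1{M+1},\dots,\tfrac M{M+1}\Big\}.$$
The state of the root is uniform. Every other sample inherits the state of its parent with probability $1-1/M$, and otherwise draws a new uniform state. Given the states, the labels are independent, and a sample in state $t$ has label law $P_t$.

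Let $Q_M(l^n\mid p^n)$ be the resulting law of the labels. Each new sample is a leaf, so these laws are consistent in $n$ and define a tree predictor. So does the mixture
$$Q=\sum_{M\ge2}\frac{Q_M}{M(M-1)}.$$

We measure the failures of the oracle by the random variable
$$\varphi=\lim_{u\downarrow0}\ \limsup_{n\to\infty}\frac1n\,\#\{2\le i\le n:\operatorname{dist}(Z_i,Z_{p(i)})>u\}.$$

**Theorem. 1.** Let $\lambda_M=(M-1)^2/(M(M+1))$. For all $P_X,P_Y$ and every oracle, almost surely,
$$\limsup_n-\frac1n\log Q_M(L^n\mid p^n)\le H(L|Z)-\log\lambda_M+2\varphi\log M. \tag{1}$$
For the mixture $Q$, one has $n^{-1}\log W_n\to I(Z;L)$ almost surely on $\{\varphi=0\}$. No tree predictor has a larger rate.

When $\varphi=0$, this says that $Q_M$ is a $\lambda_M$-pointwise universal distribution in the sense of [1], and that $Q$ is pointwise universal.

*Proof.* Put $t(z)=(\lfloor(M-1)\theta(z)\rfloor+1)/(M+1)\in\Theta_M$. For both labels $l$,
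$$P_{t(z)}(l)\ge\frac{M-1}{M+1}P_{\theta(z)}(l).$$

Fix $\eta\in(0,1)$. By regularity of $\mu$, there are closed sets $F_a\subset\{t=a\}$, for $a\in\Theta_M$, whose union $F$ has mass at least $1-\eta$. Let $t'(z)$ be the smallest $a$ minimizing $\operatorname{dist}(z,F_a)$. Then $t'=t$ on $F$.

Each point of $F_a$ has positive distance to the other sets. For small $u>0$, the set $F'\subset F$ on which this distance exceeds $2u$ therefore has mass at least $1-2\eta$. The function $t'$ is constant on the ball of radius $u$ around any point of $F'$.

Let $c_n$ count the indices $2\le i\le n$ with $t'(Z_i)\ne t'(Z_{p(i)})$. Such an index has $Z_i\notin F'$ or an edge longer than $u$. The strong law gives $\limsup c_n/n\le2\eta+\varphi$.

In the sum defining $Q_M$, keep only the state assignment $(t'(Z_i))_{i\le n}$. Its prior probability is at least $M^{-1}(1-1/M)^nM^{-2c_n}$. Hence
$$Q_M(L^n\mid p^n)\ge M^{-1-2c_n}\,\lambda_M^n\,(M+1)^{-\#\{i\le n:\,Z_i\notin F\}}\prod_{i\le n}P_{\theta(Z_i)}(L_i).$$
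Take logarithms, apply the strong law, and let $\eta\to0$ along a sequence. This proves (1).

We have $-n^{-1}\log P_{\theta_0}(L^n)\to H(L)$ and $\lambda_M\to1$. So on $\{\varphi=0\}$ the mixture satisfies $\liminf n^{-1}\log W_n\ge I(Z;L)$.

Conversely, for any tree predictor, $Q(L^n\mid p^n)/\prod_{i\le n}P_{\theta(Z_i)}(L_i)$ is a nonnegative $\mathcal F_n$-supermartingale. It is almost surely bounded, whence $\limsup n^{-1}\log W_n\le I(Z;L)$. ∎

The next corollary covers constant-factor searches, even those restricted to a slowly growing window of recent samples.

**Corollary. 1.** Suppose that
$$\operatorname{dist}(Z_i,Z_{p(i)})\le\gamma\min_{1\le a\le w_i}\operatorname{dist}(Z_i,Z_{i-a})+\rho_i,$$
where $w_i<i$ and $\rho_i$ are deterministic, $w_i\to\infty$ and $\rho_i\to0$. Then the test based on $Q$ has rate $I(Z;L)$, and it rejects almost surely under every alternative.

*Proof.* We adapt the argument of Cover and Hart [20]. Fix $u>0$ and $w\ge1$. For large $i$, an edge longer than $u$ implies that none of the previous $w$ samples is within $u/(2\gamma)$ of $Z_i$. By the ergodic theorem, the frequency of the latter event tends to
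$$\mathbb E\big[1-\mu(B(Z,u/(2\gamma)))\big]^w.$$
By separability, $Z$ lies almost surely in the support of $\mu$, so this tends to $0$ as $w\to\infty$. Thus $\varphi=0$ almost surely. Finally, $I(Z;L)>0$ under $H_1$. ∎

## 4 Sample Complexity under Approximate Search

### 4.1 Notations and main result

From now on $\theta_0=1/2$, and the space is $[0,1]^d$ with the maximum norm. For densities $f_X,f_Y$, put
$$f=\frac{f_X+f_Y}2,\qquad r=\frac{f_X-f_Y}{f_X+f_Y},\qquad\|r\|^2=\int r^2f.$$
The signed label $\varepsilon_i=1-2L_i$ has conditional mean $r(Z_i)$ given $Z_i$.

Fix $\kappa\ge1$. Let $\mathcal A(\delta,h)$ be the class of alternatives such that
$$1/\kappa\le f\le\kappa,\qquad\|r\|\ge\delta,\qquad|r(x)-r(y)|\le\|r\|\,\frac{|x-y|}h\quad\text{for all }x,y.$$

**Definition. 2.** Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. Let $N(\delta,h,\rho)$ be the least $n$ for which some possibly randomized test of the first $n$ labels and answers has the following property. For every label-blind $(\gamma,\rho)$-accurate oracle, its type I error is at most $\alpha$, and its type II error is at most $\beta$ throughout $\mathcal A(\delta,h)$.

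The constants $c,C$, and those implicit in $\asymp$, depend only on $d,q,\gamma,\kappa,\alpha,\beta$. In proofs they may change from line to line.

**Theorem. 2.** There are constants $0<c<1<C$ such that the following holds. Let $0<h\le c$ and $0<\delta^2\le h^{d/2}$, and put $\rho_*=(\delta^2h^{1+d/2})^{1/(d+1)}$.

(a) If $0\le\rho\le c\rho_*$, then $N(\delta,h,\rho)\asymp h^{-d/2}\delta^{-2}$.

(b) If $C\rho_*\le\rho\le ch$, then $N(\delta,h,\rho)\asymp\rho\,h^{-1}\delta^{-4}$.

(c) If $\rho\ge Ch$, then $N(\delta,h,\rho)=\infty$.

The upper bounds are attained by tree predictors tuned to $(\delta,h,\rho)$, so they allow optional stopping. The lower bound in (a) holds even for tests that see the positions.

The threshold has a simple interpretation. To move an ancestral line by a distance $\rho$, the oracle needs a new sample in a ball of radius about $\rho$, which takes time about $\rho^{-d}$. In time $n$ it can therefore move the line by about $n\rho^{d+1}$. At $\rho=\rho_*$ and $n=h^{-d/2}\delta^{-2}$, this distance equals $h$. Below the threshold, the test finishes before the oracle can mix regions where $r$ has opposite signs. Above it, the test can only rely on pieces of the tree containing about $h/\rho$ samples.

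### 4.2 Displacement of ancestral lines

The next lemma makes this speed limit precise, for all oracles at once. It is proved in Appendix A.

**Lemma. 2.** Assume $1/\kappa\le f\le\kappa$. Let $0<\ell\le1$, $m=\lceil\ell^{-d}\rceil$ and $k\in\mathbb N\cup\{\infty\}$, and suppose that
$$\rho\min(k,n\rho^d)\le\ell. \tag{2}$$
For $i\le n$, call a chain $i=i_0>\dots>i_g$ *admissible* if $g\le k$ and, for every $a<g$,
$$i_a>m,\qquad|Z_{i_a}-Z_{i_{a+1}}|\le\gamma D_{i_a,1}+\rho.$$
Let $\Delta_i$ be the maximum of $|Z_i-Z_{i_g}|$ over admissible chains. Then $\mathbb E\Delta_i^2\le C\ell^2$, where $C$ depends only on $d,\gamma,\kappa$.

### 4.3 A block predictor

The predictor has parameters $m,k,K,\tau$. For finite $k$, fix an offset $o\in\{0,\dots,k-1\}$. Call $i$ a *root* if $i\le m$, or if its depth in the tree equals $o$ modulo $k$. For $k=\infty$, there is a single offset and the roots are the indices $i\le m$.

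Let $a(i)$ be the first root on the path from $i$ to $1$, possibly $i$ itself. Split the samples sharing the same $a(i)$, in order of arrival, into *blocks* of size $K$, the last block being possibly incomplete. The block of a sample is known before its label.

Give each block an independent parameter $\vartheta\sim\mathcal N(0,\tau^2)$. Given $\vartheta$, its signed labels are independent, with probabilities $e^{\vartheta\varepsilon}/(2\cosh\vartheta)$. This defines a tree predictor, with likelihood ratio $W_n^o$. The *block predictor* is the uniform mixture over the offsets.

Write $S_B=\sum_{i\in B}\varepsilon_i$ for a block $B$ at time $n$. The inequality $\cosh\vartheta\le e^{\vartheta^2/2}$ and Gaussian integration give
$$\log W_n^o\ge\Phi:=\frac12\sum_B\left[\frac{\tau^2S_B^2}{1+\tau^2|B|}-\log(1+\tau^2|B|)\right]. \tag{3}$$

**Lemma. 3.** There are positive constants $c_0,c_1,C_0$, depending only on $d,\gamma,\kappa,\beta$, with the following property. For $h\le1$, put
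$$\ell=c_0h,\qquad m=\lceil\ell^{-d}\rceil,\qquad\nu=m+n/k,\qquad A=1+\log(2/\alpha).$$
Assume (2) and
$$n\ge C_0\Big(\nu+\frac{A+\sqrt{A\nu}}{\delta^2}\Big). \tag{4}$$
Take $K=\lceil n/\nu\rceil$ and $\tau^2=c_1\min(\delta^2,\nu/n)$. Then $\mathbb P(W_n\ge1/\alpha)\ge1-\beta$ for every alternative in $\mathcal A(\delta,h)$ and every label-blind $(\gamma,\rho)$-accurate oracle.

*Proof.* Draw $o$ uniformly and independently of everything else. It suffices to show that $\mathbb P(\Phi<A)\le\beta/2$. Indeed, by Markov's inequality, with probability at least $1-\beta$ half of the offsets or more then have $W_n^o\ge2/\alpha$.

*The blocks retain the signal.* Write $s=\|r\|^2$ and $r_i=r(Z_i)$. Consider the three events
$$\Big|\sum_{i\le n}r_i^2-ns\Big|\le\frac{ns}2,\qquad\sum_{i\le n}(r_i-r_{a(i)})^2\le\frac{ns}{32},\qquad\sum_{\text{roots }i\le n}r_i^2\le\frac{8\nu s}\beta. \tag{5}$$

Since $r^4\le r^2$, the first fails with probability at most $4/(ns)\le4/C_0$. The path from $i$ to $a(i)$ is admissible, so Lemma 2 and the Lipschitz condition give $\mathbb E(r_i-r_{a(i)})^2\le Cc_0^2s$. Hence the second fails with probability at most $32Cc_0^2$. The third sum has mean at most $(m+n/k)s=\nu s$. For small $c_0$ and large $C_0$, each event thus fails with probability at most $\beta/8$.

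Assume (5). Then $\sum_ir_ir_{a(i)}\ge ns/4$ and $\sum_ir_{a(i)}^2\le4ns$. Let $x_B=\sum_{i\in B}r_i$, and let $y_B$ be the common value of $r_{a(i)}$ on $B$. A root shared by $j$ samples has at most $1+j/K$ blocks. Hence
$$\sum_By_B^2\le\frac{8\nu s}\beta+\frac{4ns}K\le\Big(\frac8\beta+4\Big)\nu s.$$
Since $\sum_Bx_By_B\ge ns/4$, the Cauchy–Schwarz inequality yields
$$\Omega:=\sum_Bx_B^2\ge c_2\frac{n^2s}\nu,\qquad c_2=\frac1{16(8/\beta+4)}. \tag{6}$$

*The signal dominates the noise.* Condition on the positions, the coins and the offset. The oracle is label-blind, so the blocks are now fixed and the $\varepsilon_i$ are independent with means $r_i$. The centered sum $S_B-x_B$ has variance at most $|B|$ and fourth moment at most $7|B|^2$. Therefore
$$\mathbb ES_B^2=x_B^2+|B|-\sum_{i\in B}r_i^2,\qquad\operatorname{Var}(S_B^2)\le8x_B^2|B|+14|B|^2.$$

Take $c_1=c_2/16$ and $C_0\ge16/c_2$. Using $K\le2n/\nu$ and (6), we get
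$$\tau^2K\le1,\qquad\tau^2Kn\le\Omega/8,\qquad ns\le\Omega/16.$$
Also $\sum_B|B|^2\le Kn$, and $x/(1+x)-\log(1+x)\ge-x^2$ for $x\ge0$. It follows from (3) that
$$\mathbb E\Phi\ge\frac{\tau^2\Omega}4-\tau^2ns-\frac{\tau^4Kn}2\ge\frac{\tau^2\Omega}8,$$
$$\operatorname{Var}\Phi\le2\tau^4K\Omega+4\tau^4Kn\le3\tau^2\Omega.$$
Finally, (4) and (6) give
$$\tau^2\Omega\ge c_1c_2\min(n^2\delta^4/\nu,\ n\delta^2)\ge c_1c_2C_0A.$$
For large $C_0$, Chebyshev's inequality shows that $\Phi\ge\tau^2\Omega/16\ge A$ with conditional probability at least $1-\beta/8$. The four failure probabilities add up to at most $\beta/2$. ∎

**Proof of the upper bounds in Theorem 2.** The assumption $\delta^2\le h^{d/2}$ gives $h^{-d}\le h^{-d/2}\delta^{-2}$ and $\rho_*\le h$.

For (a), take $k=\infty$. Then $\nu=m\asymp h^{-d}$, and (4) holds for some $n\asymp h^{-d/2}\delta^{-2}$. For this $n$, we have $n\rho^{d+1}\le Ch(\rho/\rho_*)^{d+1}$. So (2) holds when $\rho/\rho_*$ is small enough.

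For (b), take $k=\lfloor\ell/\rho\rfloor$, which ensures (2). When $\rho/h$ is small enough, $k\ge4C_0$ and $k\asymp h/\rho$. Condition (4) then holds as soon as
$$n\ge C\big(h^{-d/2}\delta^{-2}+\rho h^{-1}\delta^{-4}\big).$$
The ratio of the second term to the first is $(\rho/\rho_*)(h/\rho_*)^d\ge1$. ∎

## 5 Lower Bounds via an Oracle that Hides Signs

### 5.1 Alternatives with random signs

Fix a Lipschitz function $\psi$ on $[-1/2,1/2]^d$ that vanishes on the boundary, is odd in the first coordinate, and has $\int\psi^2=1$. For small $h$, choose $\Lambda$ such that $1/\Lambda$ is an integer and
$$\operatorname{Lip}(\psi)\,h\le\Lambda\le2\operatorname{Lip}(\psi)\,h.$$

Tile $[0,1]^d$ by *boxes* $\Gamma$ of side $\Lambda$ and center $z_\Gamma$. Draw independent fair signs $\sigma_\Gamma$, and set
$$r(z)=\delta\,\sigma_\Gamma\,\psi\big((z-z_\Gamma)/\Lambda\big),\qquad z\in\Gamma.$$
Since $\delta\le h^{d/4}$ is small, $|r|\le1$. The densities $f_X=1+r$ and $f_Y=1-r$ define an element of $\mathcal A(\delta,h)$ with $f=1$. We compare this random alternative with the null $f_X=f_Y=1$, using a standard second-moment bound [10].

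**Lemma. 4.** Let $V$ have the same law under the null and the random alternative. Suppose that $V$ determines the first $n$ answers, a partition of $\{1,\dots,n\}$ into groups $B$, and numbers $e_i$ with $|e_i|\le\delta\|\psi\|_\infty$. Suppose also that, given $V$:

- under the null, the $\varepsilon_i$ are independent and fair;
- under the alternative, the groups have independent fair signs $\zeta_B$, given which the $\varepsilon_i$ are independent with means $\zeta_Be_i$ for $i\in B$.

If a test has errors at most $\alpha$ and $\beta$, then
$$\delta^4\,\mathbb E\sum_B|B|^2\ge c. \tag{7}$$

*Proof.* Conditionally on $V$, the chi-square divergence of the labels satisfies
$$1+\chi^2=\prod_B\mathbb E_\zeta\prod_{i\in B}(1+\zeta e_i^2)\le\prod_B\cosh\Big(\sum_{i\in B}e_i^2\Big)\le\exp\Big(\tfrac12\delta^4\|\psi\|_\infty^4\sum_B|B|^2\Big),$$
where $\zeta$ is a fair sign. The conditional Kullback–Leibler divergence is at most $\log(1+\chi^2)$. By Pinsker's inequality, its average over $V$ must be at least $2(1-\alpha-\beta)^2$. ∎

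**Proof of the lower bound in (a).** Use the exact oracle. Let $V$ consist of all $n$ positions, and group the samples by box. Then $\mathbb E\sum_B|B|^2\le n^2\Lambda^d+n$. If $n\le c'h^{-d/2}\delta^{-2}$, the left side of (7) is at most $Cc'^2+c'$. This is impossible for small $c'$. ∎

**Proof of (c).** Let the oracle rank the earlier samples by the distance between box centers, breaking ties by index. These distances differ from the true ones by at most $\Lambda$, so the oracle is $(1,2\Lambda)$-accurate.

Its answers depend only on the boxes visited. Given these boxes, the labels are independent and fair, because $r$ integrates to zero on each box. The observations therefore have the same law under both hypotheses, for every $n$. ∎

### 5.2 The oracle

It remains to prove the lower bound in (b). We build an oracle that reveals whether two samples of the same group lie on the same side of their box, but conceals which side that is. It must do so while always returning nearby samples.

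**Geometry.** Let $J=\lceil\Lambda/\rho\rceil\asymp h/\rho$. Cut each box into $(2J)^d$ *cells*, of side $\Lambda/(2J)\le\rho/2$ and volume $v$.

The *mirror* of a box is the hyperplane through its center orthogonal to the first axis. A *row* is a line of $2J$ cells of a box, parallel to that axis. It consists of $J$ *stations*: station $j$ is the pair of cells in the $j$-th position on either side of the mirror. There are $(2J)^{d-1}$ rows per box and $1/(2Jv)$ rows in all.

Encode $Z_i$ by its side $s_i\in\{\pm1\}$ and by its position $U_i$ after folding its box along the mirror. The $s_i$ are independent fair signs, independent of the $U_i$. We have $r(Z_i)=\sigma_\Gamma s_i\,g(U_i)$ for a fixed function $g$ with $|g|\le\delta\|\psi\|_\infty$.

**Tokens.** Each row has tokens $b=0,1,2,\dots$ with signs $\xi_b$. We set $\xi_0=1$. All other signs, over all rows, are independent fair private coins. Each sample $i$ will be assigned a token $b(i)$ of its row. Its *apparent side* is $\tilde s_i=\xi_{b(i)}s_i$.

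**Services.** Time is the sample index. Each station serves the tokens in order, and we write $G(b,j)$ for the time at which station $j$ finishes serving token $b$.

Every station starts serving token $0$ at time $0$. For $b\ge1$, station $j$ starts serving token $b$ just after time
$$\max\{G(b-1,j),\,G(b,j-1)\},\qquad\text{with }G(b,0)=0.$$
Thus these tokens travel outward from the mirror.

Every sample falling in a station during a service is assigned the token being served. The service ends once it has received at least $q$ samples of each apparent side. The first $q$ samples with apparent side $\tilde s$ are the *anchors* of $(b,j,\tilde s)$.

**Idle stations.** Put $T=\lceil2\log(4^{q+1})/v\rceil$, and define the time windows
$$I_b=\big(T(b+J),\,T(b+J+1)\big],\qquad b\ge1.$$
Suppose that sample $i$ falls in station $j$ while no service is under way there. It is assigned token $b$ if $i\in I_b$ and $G(b,j)<i$. In all other cases it is assigned token $0$.

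**Answers.** For a sample $i$ in station $j$ with token $b$, the oracle answers as follows.

| Case | Answer |
|---|---|
| $b=0$ | the $\min(q,i-1)$ nearest earlier samples with token $0$, from any row, by increasing distance |
| $b\ge1$, station idle | the anchors of $(b,j,\tilde s_i)$ |
| $b\ge1$, in service, $j\ge2$ | the anchors of $(b,j-1,\tilde s_i)$ |
| $b\ge1$, in service, $j=1$ | the anchors of $(0,1,+1)$ |

In each case with $b\ge1$, the required service has ended, so the anchors exist.

**Lemma. 5.** This oracle is label-blind and $(1,\rho)$-accurate. The assumptions of Lemma 4 hold with $V=(U^n,\tilde s^{\,n})$ and the following groups: the samples with token $0$ in each box, and the samples with token $b$ in each row, for every $b\ge1$.

*Proof.* The construction uses no labels. Samples with the same token and apparent side have the same true side. When $b\ge1$, the returned samples therefore lie in the cell of $Z_i$ or in an adjacent cell, hence within distance $\rho$.

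Now let $b=0$. The first $q$ samples in any cell have token $0$. For $a\le\min(q,i-1)$, the $a$ nearest predecessors of $Z_i$ can thus be matched injectively to predecessors with token $0$ in the same cells. So the $a$-th answer is within $D_{i,a}+\rho/2$. This proves accuracy.

The token $b(i)$ is a function of $U^i$ and $\tilde s^{\,i-1}$, and does not depend on $s_i$. Given $\xi$, $\sigma$, $U^\infty$ and $s^{i-1}$, the sign $\tilde s_i$ is consequently fair. Hence $V$ is independent of $(\xi,\sigma)$ and has the same law under both hypotheses.

The answers are functions of $V$. Indeed, anchors are defined through apparent sides, and $V$ determines the true positions of the samples with token $0$.

Finally, under the alternative and given $(V,\xi,\sigma)$, the labels are independent with means $\sigma_\Gamma\xi_{b(i)}\tilde s_i\,g(U_i)$. The group signs $\sigma_\Gamma$ and $\sigma_\Gamma\xi_b$, for $b\ge1$, are jointly independent and fair. Take $e_i=\tilde s_i\,g(U_i)$. ∎

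### 5.3 Sizes of the groups

**Lemma. 6.** The groups of Lemma 5 satisfy
$$\mathbb E\sum_B|B|^2\le C\big(\Lambda^{-d}J^{2d+2}+nJ\big).$$

*Proof.* *Tokens are rarely late.* Fix a row. A service consists of $2q$ successive waits for a new anchor. Each wait is conditionally geometric, with success probability $\pi\ge v$. Such a wait $X$ satisfies
$$\mathbb Ee^{vX/2}=\frac\pi{e^{-v/2}-1+\pi}\le2.$$
The corresponding exponential moment of a service duration, given the past, is at most $4^q$.

Unroll the recursion for the starting times. It shows that $G(b,J)$ is the largest total duration along a path that starts at some $(0,j)$, moves to $(1,j)$, and reaches $(b,J)$ by increasing one coordinate at each step. There are at most $2^{b+J}$ such paths, each containing at most $b+J$ services. Along a fixed path, each service starts after the previous one ends. Iterated conditioning and Markov's inequality give
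$$\mathbb P\big(G(b,J)>T(b+J)\big)\le\big(2\cdot4^qe^{-vT/2}\big)^{b+J}\le2^{-(b+J)}. \tag{8}$$
Call token $b\ge1$ *late* if the event in (8) occurs.

Let $N_b$ be the number of samples falling in the row during $I_b$. It is binomial with parameters $T$ and $2Jv$, so $\mathbb EN_b^2\le CJ^2$. It is independent of whether $b$ is late, since that event is decided before the window opens.

*Groups with token $0$.* A sample with token $0$ arrives either by time $T(J+1)$, or during the window of a late token of its row. In a given box, the number of samples of the first kind is at most a binomial variable with parameters $T(J+1)$ and $(2J)^dv$. Its $L^2$ norm is at most $CJ^{d+1}$.

By (8) and Minkowski's inequality, the number of the second kind has $L^2$ norm at most
$$(2J)^{d-1}\sum_{b\ge1}CJ\,2^{-(b+J)/2}\le CJ^d.$$
Summing over the $\Lambda^{-d}$ boxes gives the first term of the bound.

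*Groups with token $b\ge1$.* Such a group has size at most $N_b+N_b'$, where $N_b'$ counts the samples received during its $J$ services.

The term $N_b$ contributes by time $n$ only if $T(b+J)<n$. This holds for at most $n/T\le nv$ values of $b$.

The number of samples in one service is the number of fair coin tosses needed to see $q$ heads and $q$ tails. Hence the second moment of $N_b'$, given the past at time $G(b-1,1)$, is at most $CJ^2$. This term contributes only if $G(b-1,1)<n$. The number of such $b$ is at most the number of samples in station $1$ by time $n$, whose mean is $2nv$.

Each row thus contributes at most $CJ^2nv$ in expectation. Multiplying by the number $1/(2Jv)$ of rows gives the second term. ∎

**Proof of the lower bound in (b).** A $(1,\rho)$-accurate oracle is $(\gamma,\rho)$-accurate. If a successful test exists, Lemmas 4, 5 and 6 imply
$$c\le\delta^4\big(\Lambda^{-d}J^{2d+2}+nJ\big)\le C\Big(\frac{\rho_*}\rho\Big)^{2d+2}+C\,\frac{nh\delta^4}\rho.$$
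When $\rho/\rho_*$ is large enough, the first term on the right is at most $c/2$. Hence $n\ge c'\rho h^{-1}\delta^{-4}$. This completes the proof of Theorem 2. ∎

## 6 Conclusion

The answers of a sequential neighbor search carry more information than a vote among neighbors extracts. One constant-factor approximate neighbor per sample preserves the optimal rate of evidence in every separable metric space. In the setting of Theorem 2, it also preserves the order of the sample complexity up to an additive error of order $\rho_*$. Beyond that error, the oracle has time to mix the ancestral lines, and the sample complexity jumps.

Two questions remain open. The first is the dependence of the constants on the approximation factor and on the number of neighbors, which would tell how to divide a computational budget between them. The second is the sample complexity outside the assumptions of Theorem 2, in particular for oracles that use past labels and for the sparse range $\delta^2>h^{d/2}$.

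## A Proof of Lemma 2

If $i\le m$, then $\Delta_i=0$. Otherwise, condition on $Z_i=x$; the earlier positions remain i.i.d. Fix $y\ge1$ and put $R=C_1y^{1+1/d}\ell$, where $C_1\ge1$ is chosen below. Let $\mathcal B$ be the closed ball of radius $R$ around $x$ in $[0,1]^d$.

For $j\ge0$ such that $t_j=2^jm<i$, let *epoch* $j$ be the set of indices in $(t_j,2t_j]$. Define
$$w_j=y\,2^{j/(2d+2)},\qquad u_j=(w_j/t_j)^{1/d},\qquad v_j=\gamma u_j+\rho,\qquad k_j=\lceil e^2\kappa2^dt_jv_j^d\rceil.$$
Then $k_j\ge w_j=t_ju_j^d\ge1$, and
$$u_j\le t_ju_j^{d+1}\le y^{1+1/d}\,2^{-j/(2d)}\,\ell. \tag{9}$$

**Two exceptional events per epoch.** The first event is that some point of $\mathcal B$ is farther than $u_j$ from all of $Z_1,\dots,Z_{t_j}$. It is impossible if $u_j\ge1$. Otherwise, take a $(u_j/2)$-net of $\mathcal B$ with at most $C(R/u_j)^d\le Ct_jR^d$ points. The event forces a ball of radius $u_j/2$ around a net point to be empty. Its probability is therefore at most
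$$Ct_jR^d\exp\big(-w_j/(2^d\kappa)\big).$$

The second event is that epoch $j$ contains a decreasing sequence of $k_j+1$ indices smaller than $i$, whose first position lies in $\mathcal B$ and whose consecutive positions are within $v_j$ of each other. By a union bound, its probability is at most
$$\frac{t_j^{k_j+1}}{k_j!}\,\kappa(2R)^d\big(\kappa(2v_j)^d\big)^{k_j}\le Ct_jR^de^{-k_j}.$$

Since $t_jR^d\le2^{j+1}C_1^dy^{d+1}$, the probability that any exceptional event occurs is at most
$$CC_1^dy^{d+1}\sum_{j\ge0}2^j\exp\big(-cy\,2^{j/(2d+2)}\big)\le C'e^{-c'y}. \tag{10}$$

**No chain escapes otherwise.** Suppose that no exceptional event occurs and that an admissible chain leaves $\mathcal B$. Stop it at its first exit, so that every step starts in $\mathcal B$.

By the absence of the first event, a step starting in epoch $j$ has length at most $v_j$. By the absence of the second, at most $k_j+1$ steps start in that epoch, counting a possible step from $i$ itself.

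If $\gamma u_j\ge\rho$, then $v_j\le2\gamma u_j$, and the steps of epoch $j$ have total length at most $Ct_ju_j^{d+1}$. By (9), all such epochs together contribute at most $Cy^{1+1/d}\ell$.

If $\gamma u_j<\rho$, then $v_j\le2\rho$ and $k_j+1\le Ct_j\rho^d$. Since $\sum_jt_j\le2n$, these epochs contain at most $\min(k,Cn\rho^d)$ steps. By (2), they contribute at most $C\ell$.

The chain thus has length at most $C_2y^{1+1/d}\ell$, where $C_2$ does not depend on $C_1$. Choosing $C_1>C_2$ gives a contradiction. By (10),
$$\mathbb P\big(\Delta_i>C_1y^{1+1/d}\ell\big)\le C'e^{-c'y}\qquad\text{for all }y\ge1.$$
Integrating this tail proves the lemma. ∎

## References

[1] A. Lhéritier and F. Cazals. A sequential non-parametric multivariate two-sample test. *IEEE Trans. Inf. Theory*, 2018. Earlier version: Inria Research Report 8704.

[2] M. Schilling. Multivariate two-sample tests based on nearest neighbors. *J. Amer. Statist. Assoc.*, 1986.

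[3] N. Henze. A multivariate two-sample test based on the number of nearest neighbor type coincidences. *Ann. Statist.*, 1988.

[4] H. Dette, R. R. Kanekar and M. Kroll. A graph based two-sample test using martingales. arXiv:2612.40900.

[5] B. B. Bhattacharya. A general asymptotic framework for distribution-free graph-based two-sample tests. arXiv:1508.07530.

[6] B. B. Bhattacharya. Asymptotic distribution and detection thresholds for two-sample tests based on geometric graphs. arXiv:1512.00384.

[7] F. Cérou and A. Guyader. Nearest neighbor classification in infinite dimension. *ESAIM Probab. Stat.*, 2006.

[8] A. Lhéritier and F. Cazals. Low-complexity nonparametric Bayesian online prediction with universal guarantees. arXiv:1901.07662.

[9] A. Ramdas. Log-optimal two-sample testing by betting. arXiv:2611.19062.

[10] Yu. I. Ingster. Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics. *Theory Probab. Appl.*, 1987.

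[11] E. Arias-Castro, B. Pelletier and V. Saligrama. Remember the curse of dimensionality: the case of goodness-of-fit testing in arbitrary dimension. *J. Nonparametr. Stat.*, 2018.

[12] S. Hanneke, A. Kontorovich, S. Sabato and R. Weiss. Universal Bayes consistency in metric spaces. *Ann. Statist.*, 2021.

[13] L. Györfi and R. Weiss. Universal consistency and rates of convergence of multiclass prototype algorithms in metric spaces. *J. Mach. Learn. Res.*, 2021.

[14] M. Blanchard and P. Jaillet. Universal regression with adversarial responses. arXiv:2203.05067.

[15] M. Herbster and M. Warmuth. Tracking the best expert. *Machine Learning*, 1998.

[16] M. Herbster, G. Lever and M. Pontil. Online prediction on large diameter graphs. *NIPS*, 2008.

[17] H. Robbins. Statistical methods related to the law of the iterated logarithm. *Ann. Math. Statist.*, 1970.

[18] D. Aldous. Random partitions of the plane via Poissonian coloring and a self-similar process of coalescing planar partitions. *Ann. Probab.*, 2018.

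[19] P. Glynn and W. Whitt. Departures from many queues in series. *Ann. Appl. Probab.*, 1991.

[20] T. Cover and P. Hart. Nearest neighbor pattern classification. *IEEE Trans. Inf. Theory*, 1967.
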